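# Learning a Constant Hypothesis from Strategic Agents: A Tale of Seven Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker chooses between the constant positive and the constant negative hypothesis, using labels supplied by $n$ agents who may lie. Meir, Procaccia and Rosenschein showed that $O(\epsilon^{-2}\log(n/\epsilon))$ labels *from each agent* give expected risk at most $2r^*+\epsilon$, where $r^*$ is the optimal risk. Under the same assumption on the agents, we show that *seven labels in total* give expected risk at most $2r^*$, with no additive error, for any number of agents and any weights. Six labels do not suffice, even adaptively. For equal weights we determine the optimal ratio for every smaller budget, and we prove that the optimal expected number of labels for ratio 2 is four. We also determine the optimal ratio for each weight vector. It is strictly below 2 unless the agents can be split into two groups of equal weight.

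## Introduction

When training data come from parties that care about the outcome, a learner has two difficulties. It sees only a sample, and the labels in the sample may be false. The usual remedy treats these separately. First, enough points are sampled to estimate every agent's preferences. Then a strategyproof mechanism is run on the sample. Incentives cost a multiplicative factor, and sampling costs an additive term that vanishes only in the limit.

We show that for a binary decision the second cost can be removed. The best factor that incentives allow is attained exactly, from a sample too small to estimate anyone's preferences.

### Motivating Examples

Suppose a hundred hospitals must decide together whether to adopt a treatment protocol. A label is an expert's verdict on one past case, so labels are expensive, and each hospital wants the decision that suits its own patients. For an additive error of $0.01$, the bound of Meir, Procaccia and Rosenschein (2008) calls for more than five million verdicts per hospital.

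Next, suppose several plants must decide whether to keep a common supplier, and only one part in a million is defective. The optimal risk is then tiny, and an additive error of $0.01$ swamps the approximation ratio. A purely multiplicative guarantee remains informative.

### Overview of Models and Results

We use the two models of Meir, Procaccia and Rosenschein (2008), henceforth MPR. In the simple model each agent holds a fixed dataset. MPR give a group strategyproof randomized 2-approximation that consults every agent, and show that the factor 2 is optimal in the worst case (their Theorems 9 and 10). We attain this factor while consulting at most seven agents, or four in expectation.

In the learning model each agent has a distribution and is asked to label sampled points. The only assumption on behavior is that an agent who cannot gain by lying is truthful. For equal weights, Theorem 12 of MPR gives risk $2r^*+\epsilon$ from about $50n\epsilon^{-2}\ln(10n/\epsilon)$ labels. Our main result, Theorem 10, gives risk $2r^*$ from seven labels, for arbitrary weights. With the lower bounds of Theorem 11, it determines the best ratio that a given number of labels can guarantee for all $n$ with equal weights:

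| Total number of labels | 1 or 2 | 3 or 4 | 5 or 6 | 7 or more |
|---|---|---|---|---|
| Optimal ratio | $3$ | $\frac{37+7\sqrt7}{27}\approx2.0563$ | $\approx2.0022$ | $2$ |

If labels are counted in expectation, four are necessary and sufficient for ratio 2. Finally, for $n\ge2$ agents with given weights, the optimal ratio in both models is $2/(1+\Delta^2)$, where $\Delta$ is the least difference in weight between a set of agents and its complement. For an odd number of equal agents this is $2n^2/(n^2+1)$.

The two models are linked by one inequality, Lemma 9. It says that the noise in an honest agent's sample does no more harm than nearly indifferent liars who contribute the same amount to the optimal risk. The approximation ratio already pays for such liars, so the noise costs nothing further.

### Related Work

The closest work is MPR, which builds on the study of regression by Dekel, Fischer and Procaccia (2010). We take from these papers the idea of reducing an agent's data to one vote. MPR also suggest asking each agent for a single label, but only under the stronger assumption that all agents maximize utility; see Remark 12 below. Later papers treat arbitrary pairs of classifiers and shared inputs (Meir, Procaccia and Rosenschein 2009; 2012; Meir et al. 2011), and mechanisms with advice (Balkanski and Zhu 2024). To our knowledge, all earlier learning guarantees for this problem that tolerate truthful agents have an additive error, and a sample size that grows as this error shrinks.

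The simple model is closely related to metric voting with two candidates. There, Anshelevich and Postl (2017) and Feldman, Fiat and Golomb (2016) obtain distortion 2 from all the votes. Our Mechanism 3 is a sequential implementation of the proportional-to-squares lottery analyzed by Anshelevich and Postl. Gross, Anshelevich and Xia (2017) sample voters until two agree. With two candidates this is a majority of three, so the three-agent upper bound in the simple model is essentially theirs. Fain et al. (2019) and Caragiannis, Micha and Peters (2024) also study decisions made by a sample of voters. In these works a sampled voter reveals her preference, whereas a sampled label may contradict the preference of the agent who supplies it.

Our lower bounds combine the nearly indifferent agents used by MPR with classical tools from hypothesis testing (Wald 1947).

## A Simple Setting

Let $I=\{1,\dots,n\}$ be the set of agents. Agent $i$ controls $m_i$ public points with private labels in $\{+,-\}$, and a fraction $q_i$ of her labels are positive. Her *weight* is $w_i=m_i/\sum_l m_l$, and we write $w(A)=\sum_{i\in A}w_i$. The two concepts are the constant functions $c_+$ and $c_-$. The subjective and global risks are
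$$R_i(c_-)=q_i,\qquad R_i(c_+)=1-q_i,\qquad R(c)=\sum_i w_iR_i(c).$$
Put $r=R(c_-)$. The optimal risk is $r^*=\min\{r,1-r\}$.

A mechanism *consults* an agent when it reads any of her reported labels. It may choose whom to consult randomly and adaptively. It is an *$\alpha$-approximation* if its expected risk under truthful reports is always at most $\alpha r^*$. It is *strategyproof* (SP) if no agent can lower her expected risk by lying, and *group strategyproof* if no coalition has a lie that lowers the expected risk of all its members.

The following increasing convex function appears throughout:
$$h(t)=\frac{t}{2(1-t)}\quad(0\le t<1),\qquad h(t)=\infty\quad(t\ge1).$$
For $\gamma>0$, let $H_\gamma(t)=\min\{1,\gamma h(t)\}$. This function is continuous on $[0,\infty)$.

If a mechanism returns $c_+$ with probability $P$, its expected risk is $r+P(1-2r)$. Hence, for $r<1/2$,
$$\text{expected risk}\le(1+\gamma)r^*\iff P\le\gamma h(2r).\tag{1}$$
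The case $r>1/2$ is symmetric, and for $r=1/2$ both concepts are optimal.

**Definition 1.** A *rule* is a randomized procedure that knows the weights, reads some of the agents' votes in $\{+,-\}$, and returns a concept. We require monotonicity: once the coins are fixed, changing a vote from $-$ to $+$ never changes the output from $c_+$ to $c_-$. Let $p(A)$ be the probability of $c_+$ when $A$ is the set of positive voters. The rule is *$\gamma$-safe* if, for all $A\subseteq I$,
$$p(A)\le\gamma h(w(A))\quad\text{and}\quad 1-p(A)\le\gamma h(1-w(A)).$$

All our rules treat the two labels symmetrically, so it is enough to check the first inequality. In this section a rule is run on a dataset by letting agent $i$ vote $+$ exactly when at least half of her reported labels are positive.

**Lemma 2.** *A $\gamma$-safe rule is a group strategyproof $(1+\gamma)$-approximation.*

*Proof.* If a joint lie raises the probability of $c_+$, then some member changed her vote from $-$ to $+$. She has $q_i<1/2$, so she loses. If the lie lowers that probability, some member with $q_i\ge1/2$ changed her vote, and she does not gain. If the probability is unchanged, nobody gains.

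Every truthful positive voter has $q_i\ge1/2$, so $w(A)\le2r$. For $r<1/2$ the ratio now follows from (1). The case $r>1/2$ is symmetric. □

When no agent is indifferent, the proof gives more: if one member of a coalition gains, another strictly loses.

### Mechanisms with Small Committees

To *draw* an agent means to select $i$ with probability $w_i$, independently of other draws. An agent who is drawn several times has her vote counted with multiplicity.

For odd $k=2j+1$, let $\mu_k(t)=\Pr[\mathrm{Bin}(k,t)>k/2]$. Then
$$\mu_k(1/2)=1/2,\qquad \mu_k'(t)=k\binom{2j}{j}\big(t(1-t)\big)^j.$$
For even $k$, let $\mu_k=\mu_{k-1}$. This is the probability of a positive majority among $k$ votes when ties are broken by a fair coin, since discarding one vote at random has the same effect.

We have $h(1/2)=1/2$ and $h'(1/2)=2$. A polynomial that passes through $(1/2,1/2)$ and stays below $h$ must therefore have slope exactly 2 there. The slopes of $\mu_1,\mu_3,\mu_5,\mu_7$ at $1/2$ are $1,\frac32,\frac{15}8,\frac{35}{16}$. None is right, but a mixture of the last two is.

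**Mechanism 1**

1. Set $k=5$ with probability $3/5$, and $k=7$ with probability $2/5$.
2. Draw $k$ agents and follow the majority of their votes.

**Theorem 3.** *Mechanism 1 is 1-safe. It is thus a group strategyproof 2-approximation that consults at most seven agents.*

*Proof.* Monotonicity is clear. We must show that $f=\frac35\mu_5+\frac25\mu_7$ is at most $h$ on $[0,1)$. Write $z=2t-1$. Then
$$f'(t)=\tfrac98(1-z^2)^2+\tfrac78(1-z^2)^3.$$
Integrating from $t=1/2$ gives
$$f(t)=\frac12+z-\frac{z^2g(z)}{16},\qquad\text{where } g(z)=13z-6z^3+z^5.$$
Since $h(t)=\frac12+z+\frac{z^2}{1-z}$, we obtain
$$h(t)-f(t)=z^2\left(\frac1{1-z}+\frac{g(z)}{16}\right).$$
On $[-1,1)$ we have $g'(z)=(1-z^2)(13-5z^2)\ge0$, so $g(z)\ge g(-1)=-8$. Also $1/(1-z)\ge1/2$. Hence $h\ge f$. □

For smaller committees, define
$$\alpha_k=1+\sup_{0<t<1/2}\frac{\mu_k(t)}{h(t)},\qquad 1\le k\le6.\tag{2}$$
We have $\alpha_k>2$, because $\mu_k'(1/2)<2$. For $t\ge1/2$ we have $\mu_k(t)\le\frac12+2(t-\frac12)\le h(t)$. Thus, for $k\in\{1,3,5\}$, the majority of $k$ draws is $(\alpha_k-1)$-safe.

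The quotients in (2) for $k=1,3,5$ are
$$2(1-t),\qquad 2t(1-t)(3-2t),\qquad 2t^2(1-t)(10-15t+6t^2).$$
Their suprema occur at $t\to0$, at $t=(5-\sqrt7)/6$ and at $t\approx0.482$. This gives the values in the table.

When one agent is heavy, three votes are enough for ratio 2. We will need this in the learning setting, where heavy agents must supply more than one label.

**Mechanism 2** (for $w_1>1/3$)

1. With probability $1-2(1-w_1)^2$, follow the vote of agent 1.
2. Otherwise, select two agents from $I\setminus\{1\}$, independently and in proportion to weight. Follow the majority of their two votes and the vote of agent 1.

**Lemma 4.** *Mechanism 2 is 1-safe.*

*Proof.* The mechanism is well defined because $2(1-w_1)^2<8/9$, and it is monotone. If the agents who disagree with agent 1 have total weight $d$, she is overruled with probability $2d^2$.

If $1\notin A$, then $w(A)=d$, and $p(A)=2d^2\le h(d)$ because $4d(1-d)\le1$. If $1\in A$, then $w(A)=1-d$. There is nothing to prove for $d=0$, and otherwise
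$$h(1-d)-p(A)=\frac{1-d}{2d}-1+2d^2=\frac{(1+d)(1-2d)^2}{2d}\ge0.\qquad\square$$

### A Sequential Mechanism

If only the expected size of the committee is bounded, we can consult fewer agents and sometimes beat the factor 2. For $n\ge2$, put
$$\Delta=\min_{A\subseteq I}|2w(A)-1|<1,\qquad \gamma_w=\frac{1-\Delta^2}{1+\Delta^2}\in(0,1].$$
Note that $1+\gamma_w=2/(1+\Delta^2)$. For equal weights, $\Delta=0$ if $n$ is even and $\Delta=1/n$ if $n$ is odd.

**Mechanism 3**

1. Draw two agents.
2. If their votes agree, follow them. Otherwise return to step 1.

**Theorem 5.** *Mechanism 3 is $\gamma_w$-safe. On every vector of votes it makes at most four draws in expectation.*

*Proof.* Fix the whole sequence of pairs in advance. Almost surely some pair consists of one agent drawn twice, and the mechanism stops no later than that pair. The output from any earlier pair onward is the majority of that pair's two votes and the output from the next pair onward. Monotonicity follows by backward induction.

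Let $t=w(A)$. A pair agrees with probability $t^2+(1-t)^2\ge1/2$, so the expected number of draws is at most four. Moreover, $p(A)=t^2/(t^2+(1-t)^2)$. Safety is immediate for $t\in\{0,1\}$, and otherwise
$$\frac{p(A)}{h(t)}=\frac{2t(1-t)}{t^2+(1-t)^2}=\frac{1-(2t-1)^2}{1+(2t-1)^2}\le\gamma_w.\qquad\square$$

### Lower Bounds

We now show that these guarantees are optimal among all SP mechanisms, including those that do not reduce datasets to votes.

Fix the weights and an integer $L\ge1$, and scale the datasets so that each $m_i$ is divisible by $2L+1$. For $A\subseteq I$, let $S_A$ be the instance in which all labels of agents in $A$ are positive and all other labels are negative. Let $p_L(A)$ be the probability that a given mechanism returns $c_+$ on $S_A$ under truthful reports. Put $\theta_L=(2L+2)/(2L+1)$.

**Lemma 6.** *For $\gamma>0$, every SP $(1+\gamma)$-approximation satisfies*
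$$p_L(A)\le H_\gamma\big(\theta_Lw(A)\big),\qquad 1-p_L(A)\le H_\gamma\big(\theta_L(1-w(A))\big).\tag{3}$$

*Proof.* Start from $S_A$, and change the agents of $A$ one at a time to have $q_i=\theta_L/2$. Such an agent strictly prefers $c_+$, and she could report that all her labels are positive. By strategyproofness, no step lowers the probability of $c_+$. The final instance has $2r=\theta_Lw(A)$. If this is less than 1, the first inequality follows from (1). Otherwise its right side equals 1. The second inequality is symmetric. □

**Theorem 7.**

*(a) For $n\ge2$ and any given weights, no SP mechanism has ratio less than $2/(1+\Delta^2)$.*

*(b) Suppose an SP mechanism consults at most $k\le6$ agents, and is an $\alpha$-approximation for every number of equally weighted agents. Then $\alpha\ge\alpha_k>2$.*

*(c) Suppose an SP mechanism consults at most $B$ agents in expectation on every instance, and is a 2-approximation for every number of equally weighted agents. Then $B\ge4$.*

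*Proof.* We use strategyproofness and the approximation ratio only through (3).

(a) Choose $A$ whose weight $t$ satisfies $|2t-1|=\Delta$. Add the two inequalities in (3) and let $L\to\infty$. This gives
$$1\le\gamma\big(h(t)+h(1-t)\big)=\gamma\,\frac{t^2+(1-t)^2}{2t(1-t)}=\frac{\gamma}{\gamma_w}.$$

For the other two parts, take $L=n$, and put each agent in $A$ independently with probability $t$. Let $F_n(t)=\mathbb E[p_n(A)]$. As $n\to\infty$, $\theta_nw(A)$ tends to $t$ in probability. Since $H_\gamma$ is bounded and continuous, (3) implies that for $0<t<1/2$,
$$\limsup_n F_n(t)\le\gamma h(t),\qquad \limsup_n\big(1-F_n(1-t)\big)\le\gamma h(t).\tag{4}$$
On this random instance, a newly consulted agent reveals only whether she belongs to $A$. However she is chosen, this is a fresh independent coin of bias $t$. Consulting her again reveals nothing. The mechanism is therefore a test between the biases $t$ and $1-t$, with error probabilities $F_n(t)$ and $1-F_n(1-t)$.

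(b) By the Neyman–Pearson lemma, majority minimizes the sum of the two errors among all tests that see at most $k$ coins. The sum is thus at least $2\mu_k(t)$. By (4), $\gamma\ge\mu_k(t)/h(t)$ for all $0<t<1/2$, as required.

(c) Here $\gamma=1$. The Kullback–Leibler divergence between one coin of each bias is
$$(1-2t)\ln\frac{1-t}{t}\le\frac{(1-2t)^2}{t}.$$
By Wald's identity, applied to the log-likelihood ratio, the divergence between the two laws of the whole execution is at most $B$ times this. Pinsker's inequality then gives
$$2\big(F_n(1-t)-F_n(t)\big)^2\le B\,\frac{(1-2t)^2}{t}.$$
By (4), the lower limit of $F_n(1-t)-F_n(t)$ is at least $1-2h(t)=(1-2t)/(1-t)$. Hence $B\ge2t/(1-t)^2$. Now let $t\to1/2$. □

## A Learning Theoretic Setting

Agent $i$ now has a known distribution $\rho_i$ over an input space $\mathcal X$, and a private labeling $Y_i:\mathcal X\to\{+,-\}$. The weights $w_i>0$ are known and sum to 1; the theorem of MPR concerns $w_i=1/n$. We set $q_i=\Pr_{x\sim\rho_i}[Y_i(x)=+]$ and define the risks as before, so (1) still holds.

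A mechanism sends finite lists of points to agents, possibly adaptively, and receives their labels. Each agent sees only her own conversation with the mechanism. She *cannot gain by lying* at a given moment if, given what she has seen, answering truthfully from then on minimizes her expected risk whatever the others do.

We adopt the assumption of Theorem 12 of MPR, which we call the *weak assumption*: an agent who cannot gain by lying answers truthfully. An agent who can gain may do anything, including telling the truth or lying to her own detriment. In this section, a mechanism is an *$\alpha$-approximation* if its expected risk is at most $\alpha r^*$ on every instance and for all behavior that satisfies the weak assumption.

The following mechanism takes a rule and integers $j_1,\dots,j_n\ge0$ as parameters.

**Mechanism 4**

1. Run the rule.
2. When the rule first needs the vote of agent $i$, sample $2j_i+1$ points independently from $\rho_i$ and ask her to label them. Her vote is the majority of her answers.
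3. If her vote is needed again, reuse it. Return the output of the rule.

A truthful agent may now cast a vote that contradicts her own preference, and with so few points this happens often. The next theorem shows that the approximation ratio is unaffected.

**Theorem 8.** *Let the rule be $\gamma$-safe, and put $\eta=\min\{\gamma,1\}$. Suppose that every agent $i$ satisfies one of the following:*

*(i) $\eta=1$, $w_i\le1/3$ and $j_i=0$;*

*(ii) $z(1-z^2)^{j_i}\le\eta/2$ for all $z\in[0,1]$.*

*Then Mechanism 4 is a $(1+\gamma)$-approximation.*

*Proof.* We first show that an agent who votes the wrong way by chance can be replaced by a fixed weight $2q_iw_i$ that always votes the wrong way.

**Lemma 9.** *Let agent $i$ satisfy (i) or (ii), with $q_i\le1/2$, and let $\beta=\mu_{2j_i+1}(q_i)$. For every $x\ge0$,*
$$(1-\beta)H_\eta(x)+\beta H_\eta(x+w_i)\le H_\eta(x+2q_iw_i).$$

*Proof.* We drop the subscript $i$. The function $H_\eta$ equals $\eta h$ up to $\tau=2/(2+\eta)$, and equals 1 from there on. If $x\ge\tau$, both sides are 1. Otherwise, replace $w$ by $v=\min\{w,\tau-x\}>0$. This leaves the left side unchanged and does not increase the right side.

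All arguments now lie in $[0,\tau]$, so it suffices to prove
$$\beta\big(h(x+v)-h(x)\big)\le h(x+2qv)-h(x).$$
Since $h(b)-h(a)=\frac{b-a}{2(1-a)(1-b)}$, this is equivalent to
$$\frac{\beta}{1-x-v}\le\frac{2q}{1-x-2qv}.$$
Put $z=1-2q\in[0,1]$ and $\lambda=v/(1-x-v)$. We have $1-x-2qv=(1-x-v)(1+z\lambda)$, so the claim becomes
$$\beta(1+z\lambda)\le2q.\tag{5}$$

In case (i), $v\le1/3$ and $1-x-v\ge1-\tau=1/3$. Thus $\lambda\le1$. Since $\beta=q$, (5) follows.

In case (ii), $\lambda\le\tau/(1-\tau)=2/\eta$. Because $q\le1-q$,
$$\beta=\sum_{l=j+1}^{2j+1}\binom{2j+1}{l}q^l(1-q)^{2j+1-l}\le4^jq^{j+1}(1-q)^j=q(1-z^2)^j.$$
Therefore $\beta(1+z\lambda)\le q\big(1+\tfrac2\eta z(1-z^2)^j\big)\le2q$. □

We return to the theorem. By symmetry we may assume $r<1/2$. We may also assume that every agent's points are sampled in advance, independently of the coins of the rule.

Let $N=\{i:q_i<1/2\}$ and $s=w(I\setminus N)$. For $i\in N$, let $Z_i$ be 1 if the majority of the *true* labels of her points is positive, and 0 otherwise. These variables are independent, and $\mathbb E[Z_i]=\mu_{2j_i+1}(q_i)$.

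Suppose that $i\in N$ is consulted and $Z_i=0$. She prefers $c_-$, and truthful answers make her vote $-$. Fix the coins, the samples and the strategies of the others. Her answers do not affect how any other agent would vote, and the rule is monotone. Hence no lie helps her, and by the weak assumption she votes $-$.

It follows that all positive votes read by the rule come from the set
$$\bar A=(I\setminus N)\cup\{i\in N:Z_i=1\}.$$
This set is independent of the coins of the rule. Let $P$ be the probability that the mechanism returns $c_+$. Monotonicity, safety and the inequality $H_\gamma\le(\gamma/\eta)H_\eta$ give
$$P\le\mathbb E[p(\bar A)]\le\frac\gamma\eta\,\mathbb E\Big[H_\eta\Big(s+\sum_{i\in N}w_iZ_i\Big)\Big].$$
Apply Lemma 9 to the agents of $N$ one at a time, each time conditioning on the variables not yet replaced. Each term $w_iZ_i$ becomes $2q_iw_i$. Agents outside $N$ have $2q_i\ge1$, so
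$$P\le\frac\gamma\eta\,H_\eta\Big(s+\sum_{i\in N}2q_iw_i\Big)\le\frac\gamma\eta\,H_\eta(2r)\le\gamma h(2r).$$
The theorem follows from (1). □

We can now prove our main result.

**Theorem 10.** *Under the weak assumption, the following hold.*

*(a) For any number of agents and any weights, there is a mechanism that requests at most seven labels in total and has expected risk at most $2r^*$.*

*(b) For equal weights, expected risk at most $2r^*$ is attained with at most four labels in expectation.*

*(c) For equal weights and $1\le k\le6$, expected risk at most $\alpha_kr^*$ is attained with at most $k$ labels.*

*(d) For $n\ge2$ and any weights, expected risk at most $2r^*/(1+\Delta^2)$ is attained with at most $8\lceil\gamma_w^{-2}\rceil+4$ labels in expectation. For equal weights, twelve labels in expectation suffice.*

*Proof.* The maximum of $z(1-z^2)$ on $[0,1]$ is $2/(3\sqrt3)<2/5$. Thus three labels ($j_i=1$) satisfy condition (ii) of Theorem 8 whenever $\eta\ge4/5$.

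(a) Call an agent *heavy* if $w_i>1/3$. Run Mechanism 4 with three labels per heavy agent and one label per other agent. If no agent is heavy, use Mechanism 1 as the rule; this takes at most seven labels. Otherwise, rename a heavy agent as agent 1 and use Mechanism 2. It consults at most three agents, and at most two agents are heavy, so it takes at most $3+3+1=7$ labels. Both rules are 1-safe, so Theorem 8 applies.

(b, c) First let $n\ge3$. No agent is heavy, and we take one label per consulted agent. For (b), use Mechanism 3, which is 1-safe. The vector of votes that the agents would cast if consulted is independent of the draws, so Theorem 5 bounds the expected number of labels by four. For (c), use the majority of $k$ draws if $k$ is odd, and of $k-1$ draws if $k$ is even. This rule is $(\alpha_k-1)$-safe. Theorem 8 gives both ratios.

For $n\le2$, one label already gives ratio 2. Ask a uniformly random agent to label one point from her distribution, and follow her answer. Assume $r<1/2$, define $N$ and $s$ as above, and put $u=\sum_{i\in N}w_iq_i$. An agent of $N$ whose point is negative answers truthfully, so $P\le s+u$. Since $s+2u\le2r<1$, we have $s\in\{0,1/2\}$, and hence $h(s)=s$. As $h'\ge1/2$, we get $P\le h(s+2u)\le h(2r)$. Now apply (1).

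(d) Use Mechanism 3, which is $\gamma_w$-safe, with $j_i=j=\lceil\gamma_w^{-2}\rceil$ for all $i$. Condition (ii) holds because
$$z(1-z^2)^j\le ze^{-jz^2}\le(2ej)^{-1/2}\le\gamma_w/2.$$
The expected number of labels is at most $4(2j+1)$. For equal weights we have $\Delta\le1/3$, so $\gamma_w\ge4/5$ and $j=1$ suffices. □

The mechanism in part (a) is nonadaptive: all its questions can be sent at once. The matching lower bounds hold for adaptive mechanisms that may ask about arbitrary points, and they do not require strategyproofness.

**Theorem 11.** *In the learning setting, the three bounds of Theorem 7 hold for all mechanisms. In particular, a mechanism that has ratio 2 for every $n$ needs seven labels in the worst case and four in expectation, and the ratios in Theorem 10(c) and (d) are optimal.*

*Proof.* Let each $\rho_i$ be uniform on $2L+1$ points, and define $S_A$ and $p_L(A)$ as before. Consulting an agent costs at least one label. By the proof of Theorem 7, it therefore suffices to establish (3) for every $(1+\gamma)$-approximation.

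Give the agents outside $A$ only negative labels, and let them be truthful. Give each agent in $A$ a labeling with $q_i=\theta_L/2$. She answers $+$ until the first moment, if any, at which she cannot gain by lying, and she is truthful from then on. This behavior satisfies the weak assumption.

If all agents in $A$ always answered $+$, the probability of $c_+$ would be $p_L(A)$. Switch them one at a time to the strategy just described. For the agent being switched, the two strategies coincide until a moment at which truthfulness is optimal against all strategies of the others. She strictly prefers $c_+$, so the switch cannot lower its probability.

Hence $c_+$ is returned with probability at least $p_L(A)$ on an instance with $2r=\theta_Lw(A)$. As in Lemma 6, (1) gives the first inequality of (3), and the second is symmetric. □

**Remark 12.** Remark 11 of MPR considers running their randomized rule on one label per agent, and states that this has poor guarantees under the weak assumption. With equal weights it is in fact a 2-approximation. Their rule returns $c_+$ with probability $h(t)$ when $t=w(A)\le1/2$, and with probability $1-h(1-t)$ otherwise. This probability is nondecreasing in $t$, so the rule is a mixture of threshold rules. It is 1-safe because $h(t)+h(1-t)\ge1$. Theorem 8 therefore applies for $n\ge3$. For $n\le2$ the rule follows a uniformly random agent, the case treated in the proof of Theorem 10.

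**Remark 13.** Like the learning mechanism of MPR, Mechanism 4 is not SP. Each agent does have a dominant strategy, which is to answer with her preferred label throughout. The proof of Theorem 8 uses only that an agent whose truthful vote matches her strict preference casts that vote. Theorem 10 thus also holds when any subset of the agents plays this dominant strategy.

**Remark 14.** Theorem 10(a) extends to any two classifiers $a,b$ by restricting attention to $D=\{x:a(x)\ne b(x)\}$, as in Meir, Procaccia and Rosenschein (2012). Discard agents with $\rho_i(D)=0$; if none remain, both classifiers are optimal. Give the others weights proportional to $w_i\rho_i(D)$ and distributions $\rho_i(\cdot\mid D)$, and call a label positive when it agrees with $a$. Each original risk is a nonnegative constant plus a positive multiple of the corresponding new risk. Preferences are therefore unchanged, and the factor 2 carries over.

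## Conclusions

For a choice between two hypotheses, learning from a sample costs nothing in approximation beyond the price of strategic behavior. Seven labels attain the optimal factor 2 exactly, whatever the number of agents and however small the optimal risk, and six do not. For equal weights, four labels are necessary and sufficient in expectation.

Two quantitative questions remain open. One is the optimal ratio when the expected number of labels lies strictly between one and four. The other is the least number of labels needed to attain $2/(1+\Delta^2)$ for a given weight vector.

## References

Anshelevich, E., and Postl, J. 2017. Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research* 58. arXiv:1512.07590.

Balkanski, E., and Zhu, C. 2024. Strategyproof learning with advice. arXiv:2411.07354.

Caragiannis, I.; Micha, E.; and Peters, J. 2024. Can a few decide for many? The metric distortion of sortition. In *ICML 2024*.

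Dekel, O.; Fischer, F.; and Procaccia, A. D. 2010. Incentive compatible regression learning. *Journal of Computer and System Sciences* 76:759–777.

Fain, B.; Goel, A.; Munagala, K.; and Prabhu, N. 2019. Random dictators with a random referee: Constant sample complexity mechanisms for social choice. In *AAAI 2019*.

Feldman, M.; Fiat, A.; and Golomb, I. 2016. On voting and facility location. In *EC 2016*.

Gross, S.; Anshelevich, E.; and Xia, L. 2017. Vote until two of you agree: Mechanisms with small distortion and sample complexity. In *AAAI 2017*.

Meir, R.; Almagor, S.; Michaely, A.; and Rosenschein, J. S. 2011. Tight bounds for strategyproof classification. In *AAMAS 2011*, 319–326.

Meir, R.; Procaccia, A. D.; and Rosenschein, J. S. 2008. Strategyproof classification under constant hypotheses: A tale of two functions. In *AAAI 2008*.

Meir, R.; Procaccia, A. D.; and Rosenschein, J. S. 2009. Strategyproof classification with shared inputs. In *IJCAI 2009*.

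Meir, R.; Procaccia, A. D.; and Rosenschein, J. S. 2012. Algorithms for strategyproof classification. *Artificial Intelligence* 186:123–156.

Wald, A. 1947. *Sequential Analysis*. Wiley.
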